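# Fair Clustering via Sorting: A Short Proof of the Alignment Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is perfectly fair when every cluster receives the same fraction of each protected group. The main theorem of Kim, Lee, Park and Kim (2025) finds the best perfectly fair $K$-means clustering by minimizing, over couplings of two groups, a transport cost plus the clustering cost of the aligned points. We give an elementary proof that consists of one sort and one expansion of a square. The statement needs one correction: the transport cost must have weight $\pi_0\pi_1$, where $\pi_0,\pi_1$ are the group proportions, instead of the published $2\pi_0\pi_1$. With this weight we prove the theorem with no additional assumption. We also show that the published version is true on the line but fails for five points in the plane, and that no other positive multiple of $\pi_0\pi_1$ works.

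## 1. Introduction

Clusters of people often determine how those people are treated, so it is natural to ask that each cluster reflect the composition of the population. Chierichetti et al. (2017) formalized this requirement, and many algorithms for it have followed (Backurs et al., 2019; Bera et al., 2019).

Kim et al. (2025) remove the fairness constraint from the optimization. They couple the two protected groups, replace each coupled pair by its weighted mean, and cluster these means. Their main result, Theorem 3.3, asserts that jointly optimizing the coupling and the centers gives an optimal perfectly fair clustering. We call it the *alignment theorem*. Their Theorem 3.1, the *matching theorem*, treats groups of equal size with deterministic assignments and has a separate proof.

**Related works for the alignment theorem.** The closest works fall into three groups: (i) reductions to barycenters, (ii) product gluing, and (iii) north-west corner gluing.

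The reductions identify fair fractional assignments with transport plans that share a marginal (Song et al., 2025; Cheng et al., 2026).

Product gluing conditions such plans on their common marginal and multiplies the conditional laws. It underlies the equivalence between barycenters and multi-marginal transport (Carlier & Ekeland, 2010; Agueh & Carlier, 2011), and it is the construction used by Forrow et al. (2019) and Kim et al. (2025). The shortest earlier route we know to the corrected alignment theorem is to specialize the Carlier–Ekeland argument, as presented by Carlier et al. (2014, Section 2.2), to $K$ fixed centers.

North-west corner gluing is an iterative procedure for computing sparse couplings (von Lindheim, 2022; Tanguy et al., 2025). Our coupling is the one this procedure produces, written in the classical quantile form. We claim neither this coupling nor the general strategy of passing between couplings and assignments as new.

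**Our contributions.** The proof rests on one observation: *if each group is sorted by cluster label, perfect fairness says that the two lists change label at the same positions.* Reading the lists side by side then gives the required coupling. Our results are as follows.

⋄ We prove the alignment theorem, with weight $\pi_0\pi_1$, directly from the definitions. The same argument proves the matching theorem and handles any number of groups.

⋄ We show that the theorem is false with the published weight $2\pi_0\pi_1$, and with every positive multiple of $\pi_0\pi_1$ other than $\pi_0\pi_1$ itself. Hence the correction cannot be avoided.

⋄ We show that the published objective is exact in dimension one and gives a $2$-approximation in every dimension.

## 2. Preliminaries

**Notations.** For $s\in\{0,1\}$, the protected group $\mathcal X_s$ consists of $n_s\ge1$ instances in $\mathbb R^d$, and $\mathbb P_s$ is the uniform distribution on it. Repeated observations count as distinct instances. Put $n=n_0+n_1$ and $\pi_s=n_s/n$. Let $\mathcal Q$ be the set of couplings, that is, distributions on $\mathcal X_0\times\mathcal X_1$ with marginals $\mathbb P_0$ and $\mathbb P_1$. The norm is Euclidean.

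**Clustering objective function.** A clustering consists of centers $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$ in $\mathbb R^d$ and an assignment $\mathcal A$, which gives each $x\in\mathcal X_s$ a probability vector $(\mathcal A_s(x)_k)_{k=1}^K$. Its cost is
$$
C(\boldsymbol\mu,\mathcal A)=\frac1n\sum_{s=0}^{1}\sum_{x\in\mathcal X_s}\sum_{k=1}^K\mathcal A_s(x)_k\,\|x-\mu_k\|^2 .
$$

**Definition of fair clustering.** The assignment $\mathcal A$ is *perfectly fair* if
$$
\frac1{n_0}\sum_{x\in\mathcal X_0}\mathcal A_0(x)_k=\frac1{n_1}\sum_{x\in\mathcal X_1}\mathcal A_1(x)_k\qquad\text{for all }k. \tag{1}
$$
We write $\mathrm{OPT}$ for the infimum of $C$ over all centers and all perfectly fair assignments.

## 3. Reformulation of fair clustering via sorting

Section 3.1 explains the idea in the simplest case, and Section 3.2 states the general theorem. The complete proof, which needs no case distinction, is in Appendix A.1.

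### 3.1. Case of equal sample sizes

Suppose that $n_0=n_1$ and that each instance belongs to a single cluster. Write each group in a row, with the members of cluster 1 first, those of cluster 2 next, and so on. By eq. (1), each cluster occupies the same positions in both rows. So the columns match the two groups one-to-one, and matched instances share a cluster.

### 3.2. Case of arbitrary sample sizes

In general, we make both rows one unit long, and give the part of $x\in\mathcal X_s$ assigned to cluster $k$ the length $\mathcal A_s(x)_k/n_s$. The clusters line up as before, as Table 1 illustrates.

| Position | $[0,\frac13)$ | $[\frac13,\frac12)$ | $[\frac12,\frac23)$ | $[\frac23,1)$ |
|---|:-:|:-:|:-:|:-:|
| Group 0 | $u$ | $u$ | $v$ | $v$ |
| Group 1 | $p$ | $q$ | $q$ | $r$ |
| Cluster | 1 | 1 | 2 | 3 |

*Table 1. A perfectly fair assignment of $\mathcal X_0=\{u,v\}$ and $\mathcal X_1=\{p,q,r\}$, sorted by cluster. The columns, weighted by their lengths, form a coupling.*

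Following Kim et al. (2025), define the alignment map $\mathbf T^{\mathrm A}(x_0,x_1)=\pi_0x_0+\pi_1x_1$. Let $\kappa_{\boldsymbol\mu}(x_0,x_1)$ be the index of a center nearest to $\mathbf T^{\mathrm A}(x_0,x_1)$, with ties broken by any fixed rule. A coupling $\mathbb Q\in\mathcal Q$ induces the assignment
$$
\mathcal A^{\boldsymbol\mu,\mathbb Q}_s(x)_k=\mathbb Q\big(\kappa_{\boldsymbol\mu}(X_0,X_1)=k\mid X_s=x\big),
$$
and its alignment objective is
$$
F(\boldsymbol\mu,\mathbb Q)=\underbrace{\pi_0\pi_1\,\mathbb E_{\mathbb Q}\|X_0-X_1\|^2}_{\text{transport cost }W(\mathbb Q)}+\underbrace{\mathbb E_{\mathbb Q}\min_k\|\mathbf T^{\mathrm A}(X_0,X_1)-\mu_k\|^2}_{\text{clustering cost }D(\boldsymbol\mu,\mathbb Q)} . \tag{2}
$$

**Theorem 3.1 (Alignment theorem).** *For all centers $\boldsymbol\mu$:*

*(i) for every $\mathbb Q\in\mathcal Q$, the assignment $\mathcal A^{\boldsymbol\mu,\mathbb Q}$ is perfectly fair and $C(\boldsymbol\mu,\mathcal A^{\boldsymbol\mu,\mathbb Q})=F(\boldsymbol\mu,\mathbb Q)$;*

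*(ii) for every perfectly fair $\mathcal A$, some $\mathbb Q\in\mathcal Q$ satisfies $F(\boldsymbol\mu,\mathbb Q)\le C(\boldsymbol\mu,\mathcal A)$.*

*Consequently, if $(\boldsymbol\mu^*,\mathbb Q^*)$ minimizes $F$, then $(\boldsymbol\mu^*,\mathcal A^{\boldsymbol\mu^*,\mathbb Q^*})$ is an optimal perfectly fair $K$-means clustering, and $\min F=\mathrm{OPT}$.*

**Remark 3.2 (Comparison to the gluing-based proofs).** The earlier arguments use the coupling
$$
\mathbb Q(x_0,x_1)=\sum_{k:\,w_k>0}\frac{\mathcal A_0(x_0)_k\,\mathcal A_1(x_1)_k}{n_0\,n_1\,w_k},
$$
where $w_k$ is the common value in eq. (1). One must set aside empty clusters, normalize the others, form products, and sum the products back to check the marginals and the cost.

Sorting removes these steps. The required probabilities are the interval lengths by definition, and an empty cluster is an empty interval. Unlike the iterative north-west corner procedure, it has no loop invariant or termination to verify. It also makes a separate proof of the matching theorem unnecessary (Remark 3.3), whereas the product coupling spreads mass over all cross-group pairs in a cluster and is generally not a matching.

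The remaining ingredients, the variance identity and the passage from a coupling to an assignment, are shared with the Carlier–Ekeland route. That route is already short, so the saving is modest in length and lies mainly in the tools required.

**Remark 3.3 (The coupling is a matching when $n_0=n_1$).** If $n_0=n_1$ and $\mathcal A$ is deterministic, every nonempty interval has length $1/n_0$, so the two rows have the same cut points. Thus $X_1=\mathbf T(X_0)$ for a bijection $\mathbf T$. Eq. (4) in Appendix A.1, with $\pi_0\pi_1=1/4$, is then exactly the matching theorem.

**Remark 3.4 (Multiple protected groups).** For $G$ groups, put $\mathbf T^{\mathrm A}=\sum_s\pi_sx_s$ and $W(\mathbb Q)=\sum_{s<t}\pi_s\pi_t\,\mathbb E_{\mathbb Q}\|X_s-X_t\|^2$. The proof applies with $G$ rows. In the expansion (3), the cross terms still cancel, and $\pi_s(1-\pi_s)+\pi_s^2=\pi_s$.

## 4. The weight of the transport cost

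For $\theta>0$, let $F_\theta=\theta W+D$, so that $F=F_1$. Each $F_\theta$ has a minimizer: it is continuous, $\mathcal Q$ is compact, and projecting the centers onto the convex hull of the data does not increase it.

Kim et al. (2025) state the alignment theorem for $F_2$. The factor $2$ enters in the final rewriting of the cost in their Appendix B.2, and it disagrees with the correct weight $1/4$ in their matching theorem. The next result shows that it changes the minimizers, and not only the minimum value.

**Theorem 4.1 (Necessity of the weight $\pi_0\pi_1$).** *Let $\theta>0$ with $\theta\ne1$. There is $a\in[3,6]$ such that, for $K=3$ and*
$$
\mathcal X_0=\{(a,0),(-a,0)\},\qquad \mathcal X_1=\{(1,0),(-1,0),(0,10)\},
$$
*every minimizer $(\boldsymbol\mu,\mathbb Q)$ of $F_\theta$ has $C(\boldsymbol\mu,\mathcal A^{\boldsymbol\mu,\mathbb Q})>\mathrm{OPT}$. For $\theta=2$ one may take $a=6$. The induced cost is then $84/5$, while $\mathrm{OPT}=16$.*

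The proof is in Appendix A.2. It applies unchanged in every dimension $d\ge2$ after padding with zeros. The following proposition, proved in Appendix A.3, gives two guarantees that do hold for the published objective.

**Proposition 4.2 (Guarantees for larger weights).** *Let $\theta\ge1$, and let $(\boldsymbol\mu,\mathbb Q)$ minimize $F_\theta$. Then $\mathcal A^{\boldsymbol\mu,\mathbb Q}$ is perfectly fair and $C(\boldsymbol\mu,\mathcal A^{\boldsymbol\mu,\mathbb Q})\le\theta\cdot\mathrm{OPT}$. If $d=1$, this cost equals $\mathrm{OPT}$.*

Hence the published statement holds for all datasets in $\mathbb R^d$ and all $K$ if and only if $d=1$.

## 5. Conclusion and discussion

The alignment theorem follows from sorting both groups by cluster label and expanding one square. Its transport weight must be $\pi_0\pi_1$. The same correction applies to the transport cost matrix in Phase 1 of the algorithm described by Kim et al. (2025). With that change, Theorem 3.1 shows that Phase 1, solved exactly, induces an optimal perfectly fair assignment for the current centers. We have not addressed their results on relaxed fairness levels or their experiments.

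## A. Proofs of the theorems

### A.1. Proof of Theorem 3.1

For $x_0,x_1,m\in\mathbb R^d$, we have the variance identity
$$
\pi_0\|x_0-m\|^2+\pi_1\|x_1-m\|^2=\pi_0\pi_1\|x_0-x_1\|^2+\|\mathbf T^{\mathrm A}(x_0,x_1)-m\|^2. \tag{3}
$$
To check it, translate so that $m=0$ and expand. The cross terms cancel, and $\pi_0\pi_1+\pi_s^2=\pi_s$.

Say that random variables $(X_0,X_1,Z)$ *realize* $\mathcal A$ if $\Pr(X_s=x,\,Z=k)=\mathcal A_s(x)_k/n_s$ for all $s$, $k$ and $x\in\mathcal X_s$. In that case $X_s\sim\mathbb P_s$, and both sides of eq. (1) equal $\Pr(Z=k)$. Since $\pi_s/n_s=1/n$, taking expectations in eq. (3) with $m=\mu_Z$ gives
$$
C(\boldsymbol\mu,\mathcal A)=\mathbb E\Big(\pi_0\pi_1\|X_0-X_1\|^2+\|\mathbf T^{\mathrm A}(X_0,X_1)-\mu_Z\|^2\Big). \tag{4}
$$

(i) By definition, $(X_0,X_1)\sim\mathbb Q$ and $Z=\kappa_{\boldsymbol\mu}(X_0,X_1)$ realize $\mathcal A^{\boldsymbol\mu,\mathbb Q}$. So this assignment is perfectly fair, and its cost (4) equals $F(\boldsymbol\mu,\mathbb Q)$.

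(ii) For each $s$, cut $[0,1)$ into consecutive half-open intervals of lengths $\mathcal A_s(x)_k/n_s$, one for each pair $(k,x)$, in order of increasing $k$. By eq. (1), the intervals with label $k$ cover the same set for both groups. Hence a uniform point of $[0,1)$ lies in intervals $(Z,X_0)$ and $(Z,X_1)$ with a common label $Z$. These variables realize $\mathcal A$. By eq. (4), $C(\boldsymbol\mu,\mathcal A)\ge F(\boldsymbol\mu,\mathbb Q)$, where $\mathbb Q$ is the law of $(X_0,X_1)$.

Therefore every perfectly fair $(\boldsymbol\mu,\mathcal A)$ satisfies
$$
C(\boldsymbol\mu,\mathcal A)\ge F(\boldsymbol\mu,\mathbb Q)\ge F(\boldsymbol\mu^*,\mathbb Q^*)=C(\boldsymbol\mu^*,\mathcal A^{\boldsymbol\mu^*,\mathbb Q^*}).\qquad\blacksquare
$$

### A.2. Proof of Theorem 4.1

Let $a\in[3,6]$, and name the points
$$
u=(a,0),\quad v=(-a,0),\quad p=(1,0),\quad q=(-1,0),\quad r=(0,10).
$$
Here $\pi_0=2/5$ and $\pi_1=3/5$.

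*Couplings.* A coupling is determined by the numbers $t_y=\mathbb Q(X_0=u\mid X_1=y)\in[0,1]$, subject to $t_p+t_q+t_r=3/2$. So $\mathcal Q$ is a hexagon whose vertices are the permutations of $(1,\frac12,0)$. Put $\delta=2(t_p-t_q)$. Since $\mathbb E\|X_0\|^2=a^2$, $\mathbb E\|X_1\|^2=34$ and $\mathbb E\langle X_0,X_1\rangle=a\delta/3$, we have
$$
25\,W(\mathbb Q)=6a^2+204-4a\delta. \tag{5}
$$

*Clustering cost at a vertex.* At a vertex, the scaled aligned point $5\mathbf T^{\mathrm A}=2X_0+3X_1$ has four atoms. With three centers, two atoms must share a nearest center. The least cost of serving atoms $z,z'$ of masses $w,w'$ from one center is
$$
\frac{ww'}{w+w'}\|z-z'\|^2,
$$
and the other two atoms can be served at no cost. Thus $25\min_{\boldsymbol\mu}D$ is the least of these pair costs.

A pair at different heights costs at least $30^2/12=75$, which exceeds $4a^2/3$. The remaining pairs are listed below. The two omitted vertices are mirror images of the middle rows, with the same $\delta$ and the same costs.

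| $(t_p,t_q,t_r)$ | $\delta$ | Atoms of mass $\frac13$ | Atoms of mass $\frac16$ | Pair costs at equal height | Least |
|---|:-:|---|---|---|:-:|
| $(1,0,\frac12)$ | $2$ | $(\pm(2a+3),0)$ | $(\pm2a,30)$ | $\frac{(4a+6)^2}{6},\ \frac{4a^2}{3}$ | $\frac{4a^2}{3}$ |
| $(1,\frac12,0)$ | $1$ | $(2a+3,0),\ (-2a,30)$ | $(\pm2a-3,0)$ | $4,\ \frac{(4a+6)^2}{9},\ \frac{4a^2}{3}$ | $4$ |
| $(\frac12,1,0)$ | $-1$ | $(2a-3,0),\ (-2a,30)$ | $(\pm2a+3,0)$ | $4,\ \frac{(4a-6)^2}{9},\ \frac{4a^2}{3}$ | $4$ |
| $(0,1,\frac12)$ | $-2$ | $(\pm(2a-3),0)$ | $(\pm2a,30)$ | $\frac{(4a-6)^2}{6},\ \frac{4a^2}{3}$ | $\ge6$ |

*Best vertices.* By eq. (5) and the table, for every positive weight the vertices with $\delta<0$ are strictly worse than those with $\delta=1$. The value of $25\min_{\boldsymbol\mu}F_\theta$ at $\delta=2$, minus its value at $\delta=1$, is
$$
\frac{4a^2}{3}-4-4a\theta=4a\big(\phi(a)-\theta\big),\qquad\text{where }\ \phi(a)=\frac a3-\frac1a .
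$$
The function $\phi$ maps $[3,6]$ onto $[\frac23,\frac{11}6]$, so we can choose $a$ with $\phi(a)$ strictly between $1$ and $\theta$. Then no vertex is best for both $F_\theta$ and $F_1$.

*Arbitrary minimizers.* Let $(\boldsymbol\mu,\mathbb Q)$ minimize $F_\theta$, and write $\mathbb Q$ as a convex combination of vertices $\mathbb V_j$ with positive coefficients. Both objectives are linear in the coupling. So each $(\boldsymbol\mu,\mathbb V_j)$ minimizes $F_\theta$, and therefore does not minimize $F_1$. Averaging and applying Theorem 3.1 gives
$$
C(\boldsymbol\mu,\mathcal A^{\boldsymbol\mu,\mathbb Q})=F_1(\boldsymbol\mu,\mathbb Q)>\min F_1=\mathrm{OPT}.
$$

*The published weight.* For $\theta=2$, take $a=6$, so that $\phi(a)=11/6$. With optimal centers, the competing vertices have the following values.

| $\delta$ | Centers | $25W$ | $25D$ | $25F_1$ | $25F_2$ |
|:-:|---|:-:|:-:|:-:|:-:|
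| $2$ | $(3,0),\ (-3,0),\ (0,6)$ | $372$ | $48$ | $420$ | $\mathbf{792}$ |
| $1$ | $(\frac{13}5,0),\ (-3,0),\ (-\frac{12}5,6)$ | $396$ | $4$ | $\mathbf{400}$ | $796$ |

Thus $F_2$ selects the first row, whose induced clustering costs $420/25=84/5$. The second row, which is the clustering of Table 1, attains $\mathrm{OPT}=400/25=16$. $\blacksquare$

### A.3. Proof of Proposition 4.2

By Theorem 3.1, the induced assignment is perfectly fair and has cost $F_1(\boldsymbol\mu,\mathbb Q)$. Since $F_1\le F_\theta\le\theta F_1$, this cost is at most $\min F_\theta\le\theta\min F_1=\theta\cdot\mathrm{OPT}$.

Now let $d=1$. For a real random variable $Y$ with finitely many values, let $Y^\uparrow$ be its quantile function, viewed as a random variable on $(0,1)$. We use the rearrangement inequality (Hardy et al., 1952, Chapter X): any two such variables on a common probability space satisfy
$$
\mathbb E(Y-Y')^2\ge\mathbb E(Y^\uparrow-Y'^\uparrow)^2 .
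$$

Let $(\boldsymbol\mu',\mathbb Q')$ minimize $F_1$, let $(X_0,X_1)\sim\mathbb Q'$, and let $\mathbb Q^\uparrow\in\mathcal Q$ be the law of $(X_0^\uparrow,X_1^\uparrow)$. This law depends only on $\mathbb P_0$ and $\mathbb P_1$, so the inequality shows that it minimizes $W$ over $\mathcal Q$.

Let $M$ be a center of $\boldsymbol\mu'$ nearest to $\mathbf T^{\mathrm A}(X_0,X_1)$. Then $M^\uparrow$ also takes its values among these centers. Using eq. (3) in the first and last steps,
$$
F_1(\boldsymbol\mu',\mathbb Q')=\sum_s\pi_s\,\mathbb E(X_s-M)^2\ge\sum_s\pi_s\,\mathbb E(X_s^\uparrow-M^\uparrow)^2\ge F_1(\boldsymbol\mu',\mathbb Q^\uparrow).
$$
So $(\boldsymbol\mu',\mathbb Q^\uparrow)$ minimizes both summands of $F_\theta=F_1+(\theta-1)W$. Every minimizer of $F_\theta$ must therefore minimize $F_1$, and its induced cost is $\mathrm{OPT}$ by Theorem 3.1. $\blacksquare$
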